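# EXACT GAIN–DELAY CONDITIONS FOR RINGS AND NORMAL NETWORKS OF MONOTONE SCALAR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exponential input-to-state stability theorem is proved for networks of time-invariant scalar systems $\dot x=f(v,x)$ with constant delays. The functions $f$ need have no particular form: they are restricted only by the Jacobian bounds $0\le f_v\le -f_x$ and $0<\alpha\le -f_x\le\beta$. The theorem allows loop gains larger than one. In three cases it yields a necessary and sufficient condition for stability of the whole class, with $\alpha$ arbitrary. The first is that of negative feedback rings. The other two, for a common delay and a common $\beta$, are normal coupling matrices and nonlinear couplings whose Jacobians lie in a ball centered at a multiple of the identity. In each case the nonlinear class is stable exactly when its linear members are. For rings, the resulting bound reduces to the secant condition at zero delay and tends to the small-gain condition as the delay grows.

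## 1. Introduction

Nonlinear small-gain theorems [9,11] deduce input-to-state stability (ISS) of a network from the gains of its subsystems. The vector small-gain theorem of Karafyllis and Jiang [11] asks that the gain of every cycle be smaller than the identity. It then applies whatever the delays, the speeds of the subsystems and the signs of the couplings. Both examples in [11], one of which is a biochemical control circuit, are delayed networks of scalar subsystems. Such networks often operate with negative loop gains of modulus well above one. How much gain is admissible when the signs, the delays and an upper bound on the speeds are known, but the nonlinearities are not?

The linear theory is classical. A delay-free negative ring of $n\ge3$ first-order lags tolerates every loop gain below $\sec^n(\pi/n)$ [17,18]. For delays and other linear generalizations see [12,14,19]. For nonlinear systems one may hope that stability of all linear systems with the permitted Jacobians is enough. This is the principle behind Kalman's conjecture [10], which fails in general even for a single scalar nonlinearity [3].

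The nonlinear results closest to ours depend on the form of the equations. Multiplier theory [13,21] treats linear systems in feedback with static nonlinearities. Sontag [16] extended the secant condition to output strictly passive systems. Arcak and Sontag [1,2] obtained global stability of delay-free networks whose subsystems have the form $\dot x=-a(x)+b(x)\sum_l h_l(v_l)$.

Here the subsystems are arbitrary functions of their input and state, subject to Jacobian bounds. Consider, for instance, a negative ring of $n$ monotone scalar subsystems with gains $\gamma_i$, rates at most $\beta$ and total delay $\tau>0$. We prove that all such rings are exponentially ISS if and only if

$$\gamma_1\cdots\gamma_n<\sec^n\theta,\qquad\text{where } n\theta+\beta\tau\tan\theta=\pi,\quad 0<\theta<\pi/2. \tag{1.1}$$

We also obtain the exact condition for unequal rate bounds, exact conditions for two further classes of networks, and a sufficient frequency condition for any coupling matrix. To our knowledge, (1.1) is new for this class of subsystems, and so is its counterpart for $\tau=0$.

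The main step is a storage function that depends on an average of the *future* velocity of the subsystem. It shows that a nonlinear subsystem followed by a delay cannot turn a velocity signal through a larger angle than the fastest admissible linear lag, followed by the same delay, does at the same attenuation. Several other ingredients are borrowed:

- dissipation inequalities between time derivatives [8,15];
- noncausal multipliers, for static nonlinearities [21];
- angles between signals [4,5,16];
- the continuation argument of [13].

Section 2 studies one subsystem. Section 3 describes the networks and states the general result (Theorem 3.1). The three exact criteria are stated in Section 4 and illustrated in Section 5. Section 6 concludes. The longer proofs are collected in the Appendix.

**Notations**

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\mathrm j$ is the imaginary unit, and $\arg\zeta\in(-\pi,\pi]$.
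- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2=L^2(\Re;\Re^m)$. The angle $\angle(y,w)=\arccos\big(\langle y,w\rangle/(\|y\|\|w\|)\big)$ between non-zero elements satisfies the triangle inequality.
- $(S_hw)(t)=w(t-h)$.
- For $r>0$, $x_t$ is the segment $x(t+\cdot)\in C^0([-r,0];\Re^n)$ and $\|x_t\|_r$ is its maximum norm.

## 2. Gain and Phase of a Scalar Nonlinear System

**Definition 2.1:** *Let $0<\alpha\le\beta$. The class $F(\alpha,\beta)$ consists of the Lipschitz functions $f:\Re^2\to\Re$ with $f(0,0)=0$ whose partial derivatives satisfy, almost everywhere,*

$$0\le f_v(v,x)\le -f_x(v,x),\qquad \alpha\le -f_x(v,x)\le\beta. \tag{2.1}$$

The system $\dot x=f(v,x)$ is thus monotone, with gain at most one and rate at most $\beta$. Other gains and signs will be placed in the interconnection.

For $w\in L^2$ and $0<\mu\le1/\beta$ define $z=P_\mu w$ and $Q_{\beta,\mu}(w)$ by

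$$z(t)=\frac1\mu\int_0^\infty e^{-s/\mu}w(t+s)\,ds,\qquad Q_{\beta,\mu}(w)=\|z\|^2+\frac\mu\beta\|\dot z\|^2 .$$

Put $P_0w=w$ and $Q_{\beta,0}(w)=\|w\|^2$. For $\mu>0$ we have $w=z-\mu\dot z$ and $\langle z,\dot z\rangle=0$. Hence

$$\langle w,z\rangle=\|z\|^2,\qquad \langle w,\dot z\rangle=-\mu\|\dot z\|^2,\qquad \|w\|^2=\|z\|^2+\mu^2\|\dot z\|^2\le Q_{\beta,\mu}(w). \tag{2.2}$$

All later results rest on the following inequality.

**Proposition 2.2:** *Let $f\in F(\alpha,\beta)$ be of class $C^1$ with $\inf f_v>0$. Let $v,x\in C^1([t_0,+\infty))$ satisfy $\dot x=f(v,x)$ and $|v|,|x|\le R$, where $R>0$. Suppose that $y=\dot v$ and $w=\dot x$, extended by zero for $t<t_0$, belong to $L^2$. Then for every $\mu\in[0,1/\beta]$*

$$Q_{\beta,\mu}(w)-\langle y,P_\mu w\rangle\le 11R\,|w(t_0)| . \tag{2.3}$$

**Proof:** The equation $f(v,x)=w$ has a unique solution $v=G(x,w)$, and $G\in C^1(\Re^2)$. The function $E^0(x,w)=G(x,w)-x-w/\beta$ satisfies

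$$E^0_x=\frac{-f_x}{f_v}-1,\qquad \beta E^0_w=\frac{\beta}{f_v}-1 .$$

Let $\chi$ be a non-decreasing $C^1$ function that equals the identity on $[-4R,4R]$ and has $|\chi|\le5R$. By (2.1), $E=\chi\circ E^0$ satisfies

$$0\le E_x\le\beta E_w . \tag{2.4}$$

Along the given trajectory $|w|\le2\beta R$. Therefore $e=v-x-w/\beta$ satisfies $|e|\le4R$, and so $e=E(x,w)$.

Let $\mu>0$ and $z=P_\mu w$. For $t\ge t_0$ define

$$V=\int_0^{z}\big(E(x,w)-E(x,\xi)\big)\,d\xi .$$

Since $\dot z=(z-w)/\mu$ and $E$ is non-decreasing in its second argument,

$$\dot V=\dot e\,z-\frac1\mu\,|E(x,w)-E(x,z)|\,|w-z|-w\int_0^zE_x(x,\xi)\,d\xi .$$

If $wz\ge0$, the last term, taken with its sign, is non-positive. If $wz<0$, then $0$ lies between $w$ and $z$, and (2.4) gives

$$\Big|w\int_0^zE_x\,d\xi\Big|\le\beta|w|\,|E(x,z)-E(x,0)|\le\frac1\mu|w-z|\,|E(x,z)-E(x,w)| .$$

In both cases $\dot V\le\dot e z$.

As a function of $z$, $V$ is largest at $z=w$, so $V(t_0)\le9R|w(t_0)|$. Also $|V|\le9R|z|\to0$ as $t\to+\infty$. Consequently $\int_{t_0}^\infty\dot ez\,dt\ge-9R|w(t_0)|$. On $(t_0,+\infty)$ we have $\dot e=y-w-\dot w/\beta$, and $\dot w=f_vy+f_xw$ is square integrable. Integration by parts and (2.2) yield

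$$\int_{t_0}^\infty\dot ez\,dt=\langle y,z\rangle-Q_{\beta,\mu}(w)+\frac1\beta w(t_0)z(t_0).$$

Since $|z|\le2\beta R$, inequality (2.3) follows. The case $\mu=0$ is obtained by letting $\mu\to0^+$, because $P_\mu w\to w$ in $L^2$ and $Q_{\beta,\mu}(w)\ge\|w\|^2$. ◁

To convert (2.3) into a statement about angles, define for $\sigma\ge0$ the increasing function

$$\Phi_\sigma(\rho)=\arccos(1/\rho)+\sigma\sqrt{\rho^2-1},\qquad\rho\ge1 .$$

The number $\Phi_{\beta h}(\rho)$ is the phase lag of the transfer function $e^{-\lambda h}/(1+\lambda/\beta)$ at the frequency where its modulus is $1/\rho$. Given $h\ge0$, put

$$\mu=\frac h{1+\beta h},\qquad N(\nu)=h\nu+\arctan(\mu\nu),\qquad p(\nu)=\frac{1+\mu\nu^2/\beta}{\sqrt{1+\mu^2\nu^2}} . \tag{2.5}$$

**Lemma 2.3:** *If $\nu\ge0$ and $p(\nu)\le\rho$, then $\rho\ge1$ and $N(\nu)+\arccos(p(\nu)/\rho)\le\Phi_{\beta h}(\rho)$.*

**Proof:** For $h=0$ we have $N=0$ and $p=1$, and the claim is clear. Let $h>0$ and $Z(\nu)=(1+\mathrm j\nu/\beta)e^{\mathrm j\nu h}$. Then

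$$Ze^{-\mathrm jN}=p+\mathrm jq,\qquad q(\nu)=\frac{(1/\beta-\mu)\nu}{\sqrt{1+\mu^2\nu^2}},\qquad Z'=\mathrm j\Big(\frac1\beta+h\Big)(1+\mathrm j\mu\nu)e^{\mathrm j\nu h}.$$

Thus $Z'e^{-\mathrm jN}$ is purely imaginary, and $p'=N'q$. In particular $p$ increases strictly from $p(0)=1$.

On the interval of $\nu\geq 0$ where $p<\rho$, the derivative of $N+\arccos(p/\rho)$ is $N'\big(1-q/\sqrt{\rho^2-p^2}\big)$. It has the sign of $\rho^2-p^2-q^2=\rho^2-1-\nu^2/\beta^2$. The maximum is therefore attained at $\nu_0=\beta\sqrt{\rho^2-1}$. There $|Z|=\rho$, and the value is $h\nu_0+\arctan(\nu_0/\beta)=\Phi_{\beta h}(\rho)$. ◁

**Proposition 2.4:** *Let $h\ge0$ and $\mu=h/(1+\beta h)$. Suppose that $y,w\in L^2(\Re;\Re^m)$, $w\neq0$ and $\langle y,P_\mu w\rangle\ge Q_{\beta,\mu}(w)$. Then $\rho=\|y\|/\|w\|\ge1$ and*

$$\angle(y,S_hw)\le\Phi_{\beta h}(\rho).$$

**Proof:** For $h=0$ the hypothesis reads $\cos\angle(y,w)\ge1/\rho$. For $h>0$ let $z=P_\mu w$ and $\nu=\|\dot z\|/\|z\|$. By (2.2) and the hypothesis,

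$$\angle(z,w)=\arctan(\mu\nu),\qquad\cos\angle(y,z)\ge p(\nu)/\rho .$$

The curve $s\mapsto S_sz/\|z\|$ moves on the unit sphere with speed $\nu$, so $\angle(z,S_hz)\le h\nu$. Hence

$$\angle(y,S_hw)\le\angle(y,z)+\angle(z,S_hz)+\angle(S_hz,S_hw)\le\arccos(p(\nu)/\rho)+N(\nu),$$

and Lemma 2.3 applies. ◁

## 3. A Stability Theorem for Delayed Networks

### 3.A. The Class of Systems

We consider the retarded system

$$\begin{aligned}\dot x_i(t)&=f_i(v_i(t),x_i(t))+u_i(t),\qquad i=1,\dots,n,\\ v(t)&=g\big(x_1(t-\tau_1),\dots,x_n(t-\tau_n)\big).\end{aligned} \tag{3.1}$$

The delays $\tau_i\ge0$ are constant, the input $u$ is measurable and locally bounded, and $r=\max\{1,\tau_1,\dots,\tau_n\}$. The following hypotheses are in force.

**(H1)** $f_i\in F(\alpha,\beta_i)$ for $i=1,\dots,n$.

**(H2)** $g:\Re^n\to\Re^n$ is Lipschitz, $g(0)=0$, and its Jacobian belongs almost everywhere to a given compact convex set $\mathcal W$ of real matrices.

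The right-hand side is globally Lipschitz, so solutions are unique and exist for all $t\ge0$. We call (3.1) **exponentially ISS** if there are $M,\lambda>0$ such that, for all initial conditions and inputs,

$$\|x_t\|_r\le Me^{-\lambda t}\|x_0\|_r+M\sup_{0\le s\le t}|u(s)|,\qquad t\ge0. \tag{3.2}$$

This implies the uniform ISS property considered in [11].

### 3.B. The Main Result

The third hypothesis says that the interconnection is incompatible with the inequalities of Proposition 2.2. It does not involve the functions $f_i$.

**(H3)** There is $\kappa>0$ with the following property. Let $s\in[0,1]$, let $W:\Re\to\mathcal W$ be measurable, let $w\in L^2(\Re;\Re^n)$, and put
$$y(t)=sW(t)\big(w_1(t-\tau_1),\dots,w_n(t-\tau_n)\big)'.$$
Then for some $i$ and some $\mu\in[0,1/\beta_i]$,

$$Q_{\beta_i,\mu}(w_i)-\langle y_i,P_\mu w_i\rangle\ge\kappa\|w\|^2 . \tag{3.3}$$

**Theorem 3.1:** *Under hypotheses (H1-3), system (3.1) is exponentially ISS. The constants in (3.2) depend only on $\alpha$, the $\beta_i$, the $\tau_i$, $\mathcal W$ and $\kappa$.*

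For linear couplings on an arbitrary graph, (H3) can be checked in the frequency domain.

**Corollary 3.2:** *Let (H1) hold and let $g(x)=Wx$, $W=[W_{ik}]$. Suppose that there are $d_i>0$, $\mu_i\in[0,1/\beta_i]$ and $\eta>0$ such that, for all $\nu\in\Re$ and $\xi\in\mathbb C^n$,*

$$\operatorname{Re}\sum_{i=1}^n\frac{d_i\bar\xi_i}{1+\mathrm j\mu_i\nu}\Big[\Big(1+\frac{\mathrm j\nu}{\beta_i}\Big)\xi_i-\sum_{k=1}^nW_{ik}e^{-\mathrm j\nu\tau_k}\xi_k\Big]\ge\eta|\xi|^2 . \tag{3.4}$$

*Then (3.1) is exponentially ISS.*

**Proof:** For $W=0$ the left side is at least $\min_id_i\,|\xi|^2$. It is affine in $W$, so (3.4) holds for every $sW$, $s\in[0,1]$, with $\eta'=\min\{\eta,d_1,\dots,d_n\}$. The symbol of $P_\mu$ is $(1-\mathrm j\mu\nu)^{-1}$. Plancherel's theorem gives

$$\sum_id_i\big(Q_{\beta_i,\mu_i}(w_i)-\langle y_i,P_{\mu_i}w_i\rangle\big)\ge\eta'\|w\|^2 .$$

Thus (H3) holds for $\mathcal W=\{W\}$ with $\kappa=\eta'/\sum_id_i$. ◁

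**Remark 3.3:** Suppose that a $C^1$ function $f$ with $f(0,0)=0$ satisfies (2.1) only on a closed rectangle $I\times J$ containing the origin. Let $\pi_I,\pi_J$ be the nearest-point projections. Then $f(\pi_Iv,\pi_Jx)-\beta(x-\pi_Jx)$ is an extension of class $F(\alpha,\beta)$. Hence (3.2) holds for all solutions that remain in such rectangles.

## 4. Necessary and Sufficient Conditions

Fix the $\beta_i$, the $\tau_i$ and $\mathcal W$. We say that the network is **absolutely stable** if (3.1) is exponentially ISS for every $\alpha\in(0,\min_i\beta_i]$ and all $f_i,g$ satisfying (H1-2). This section characterizes absolute stability for (i) negative feedback rings, (ii) normal coupling matrices and (iii) a class of nonlinear couplings.

### 4.A. Negative Feedback Rings

Let $\gamma_i>0$ and $\varepsilon_i=\pm1$ with $\varepsilon_1\cdots\varepsilon_n=-1$. With indices taken modulo $n$, consider

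$$\dot x_i(t)=f_i\big(\varepsilon_i\gamma_ix_{i-1}(t-\tau_{i-1}),x_i(t)\big)+u_i(t). \tag{4.1}$$

Here $\mathcal W$ consists of one matrix. Put $\tau=\tau_1+\dots+\tau_n$ and

$$\Gamma=\min\Big\{\prod_{i=1}^n\sec\theta_i\;:\;\theta\in[0,\pi/2)^n,\ \ \sum_{i=1}^n\theta_i+\tau\min_i(\beta_i\tan\theta_i)\ge\pi\Big\}. \tag{4.2}$$

The set is empty only when $\tau=0$ and $n\le2$, and then $\Gamma=+\infty$. Otherwise the minimum is attained, because the product has compact sublevel sets.

**Theorem 4.1 (Exact loop-gain bound):** *The following statements are equivalent.*

**(i)** *The ring (4.1) is absolutely stable.*

**(ii)** *The unforced ring is asymptotically stable whenever $f_i(v,x)=b_i(k_iv-x)$ with constants $b_i\in(0,\beta_i]$, $k_i\in[0,1]$.*

**(iii)** $\gamma_1\cdots\gamma_n<\Gamma$.

**Remark 4.2:** Suppose that all $\beta_i$ equal $\beta$, or that $\tau=0$. Replacing the $\theta_i$ by their mean preserves the constraint in (4.2). It does not increase the product, since $\log\sec$ is convex. This gives (1.1), and it gives $\Gamma=\sec^n(\pi/n)$ for $\tau=0$, $n\ge3$. In all cases $\Gamma>1$. Taking equal angles in (4.2) shows that $\Gamma\to1$ as $\tau\to+\infty$.

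**Comparison of Theorem 4.1 with existing results:** Applied to (4.1) with the gains $\gamma_i$, Corollary 4.5 of [11] requires $\gamma_1\cdots\gamma_n<1$. Theorem 4.1 identifies exactly how much more is allowed at each finite delay. On the other hand, [11] covers multidimensional and non-monotone subsystems, nonlinear gains and time-varying disturbances, none of which is treated here. The criteria of [1,2] concern delay-free subsystems of the form recalled in the Introduction. They measure gains differently, so for $\tau=0$ neither result contains the other.

### 4.B. Normal Coupling Matrices

In the rest of this section $\beta_i=\beta$ and $\tau_i=h$ for all $i$. Define

$$\mathcal R_\sigma=\mathbb C\setminus\{\zeta:\ |\zeta|\ge1,\ |\arg\zeta|\le\Phi_\sigma(|\zeta|)\}.$$

This set is open and star-shaped with respect to $0$, and it contains the open unit disc. For $\sigma=0$ it is the half-plane $\operatorname{Re}\zeta<1$. For $\sigma>0$ it is the teardrop-shaped region that arises in the linear stability analysis of Marcus and Westervelt [12].

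**Theorem 4.3:** *Let $\beta_i=\beta$, $\tau_i=h$ and $\mathcal W=\{W\}$.*

**(a)** *If the numerical range of $DWD^{-1}$ lies in $\mathcal R_{\beta h}$ for some positive diagonal matrix $D$, then the network is absolutely stable.*

**(b)** *If $W$ has an eigenvalue outside $\mathcal R_{\beta h}$, then some linear member of the class is not asymptotically stable.*

*In particular, for normal $W$ the network is absolutely stable if and only if the spectrum of $W$ lies in $\mathcal R_{\beta h}$.*

The last statement covers symmetric, skew-symmetric and circulant couplings of any size.

### 4.C. Nonlinear Couplings

**Theorem 4.4:** *Let $n\ge2$, $\beta_i=\beta$, $\tau_i=h$ and $\mathcal W=\{W:|W-cI|\le a\}$, where $c\in\Re$ and $a\ge0$. If the disc $\{\zeta:|\zeta-c|\le a\}$ lies in $\mathcal R_{\beta h}$, then the network is absolutely stable. Otherwise some linear member of the class is not asymptotically stable.*

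For $c=0$ the condition is the small-gain condition $a<1$. For $h=0$ it is $c+a<1$.

## 5. Examples and Applications

**Example 5.1:** Consider the control circuit

$$\dot X_i(t)=\varphi_i\big(G_i(X_{i-1}(t-\tau_{i-1}))-X_i(t)\big),\qquad i=1,\dots,n. \tag{5.1}$$

The $\varphi_i$ are $C^1$ functions with $\varphi_i(0)=0$ and $0<\varphi_i'\le\beta$, so the conversion rates may saturate. The $G_i:[0,R]\to[0,R]$ are $C^1$ functions with $0\le\varepsilon_iG_i'\le\gamma_i$, where $\varepsilon_1\cdots\varepsilon_n=-1$. After rescaling, the circuit equations (5.4) of [11] with a decreasing feedback function are of this form, with linear $\varphi_i$ and with $G_2,\dots,G_n$ equal to the identity.

The cube $[0,R]^n$ is invariant. It contains an equilibrium $X^*$, because $G_n\circ\dots\circ G_1$ has a fixed point. The deviations $x=X-X^*$ satisfy (4.1) with $u=0$ and

$$f_i(v,x)=\varphi_i\big(G_i(X^*_{i-1}+\varepsilon_iv/\gamma_i)-X_i^*-x\big).$$

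These functions satisfy (2.1), for some $\alpha>0$, on the rectangles that correspond to the cube. Let $\gamma=\gamma_1\cdots\gamma_n>1$. By Theorem 4.1 and Remarks 3.3 and 4.2, all solutions in the cube converge exponentially to $X^*$ provided that

$$\beta\tau\sqrt{\gamma^{2/n}-1}<\pi-n\arccos(\gamma^{-1/n}). \tag{5.2}$$

For $n=3$ and $\gamma=2\sqrt2$ this reads $\beta\tau<\pi/4$.

Suppose also that $\varphi_i'(0)=\beta$ and $|G_i'(X^*_{i-1})|=\gamma_i$ for all $i$. Then the linearization has imaginary characteristic roots when equality holds in (5.2). In this case convergence in the whole cube persists up to the delay margin of the linearization. ◁

**Example 5.2:** Consider a delayed network of Wilson–Cowan type [20],

$$\dot X_i(t)=-X_i(t)+(1-X_i(t))\,\Lambda_i\Big(\sum_kW_{ik}X_k(t-h)\Big),$$

where $\Lambda_i\in C^1(\Re;[0,1])$ and $0\le\Lambda_i'\le1$. The cube $[0,1]^n$ is invariant and contains an equilibrium, by Brouwer's theorem. On it,

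$$0\le(1-X_i)\Lambda_i'\le1+\Lambda_i,\qquad 1\le1+\Lambda_i\le2 .$$

After translation to the equilibrium, (2.1) therefore holds with $\alpha=1$ and $\beta=2$. By Theorem 4.3 and Remark 3.3, all solutions in the cube converge exponentially to this equilibrium if $W$ is normal with spectrum in $\mathcal R_{2h}$. For instance, any symmetric $W$ with spectrum in $(-2,1)$ is admissible when $h\le\pi/(3\sqrt3)$. ◁

**Example 5.3:** Time invariance is essential in Theorem 4.1. Let $n\ge2$ and $\gamma>1$, and consider

$$\dot x_1=b_1(t)(-\gamma x_n-x_1),\qquad\dot x_i=b_i(t)(x_{i-1}-x_i),\quad i=2,\dots,n.$$

Divide one period into $n$ intervals of length $\ell$. On the $k$-th interval let $b_k=\beta$, and let the other rates equal $\alpha$. For $\alpha=0$ and $\ell\to+\infty$, the period map tends to $x\mapsto-\gamma x_n(1,\dots,1)'$, which has the eigenvalue $-\gamma$. By continuity the system is unstable for some large $\ell$ and small $\alpha>0$.

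Thus the threshold $1$ of [11] cannot be raised when the rates are subject to disturbances. Moreover, Theorem 4.1 cannot be obtained from a Lyapunov function common to all the admissible Jacobians. ◁

## 6. Conclusions

For time-invariant scalar subsystems satisfying (2.1), three classes of delayed networks have been shown to be absolutely stable exactly when their linear members are stable. For negative rings this determines the admissible loop gain at every delay, from the secant bound down to the small-gain bound.

Several questions remain open. For general non-normal couplings, Corollary 3.2 and Theorem 4.3(a) are proved only to be sufficient. The exact criteria do not exploit a known lower bound on the rates. Non-monotone and multidimensional subsystems would need a replacement for Proposition 2.2.

## Appendix-Proofs

**Proof of Theorem 3.1:** The letter $C$ denotes constants that depend only on the data listed in the theorem. In Steps 1-3 we assume that the $f_i$ and $g$ are of class $C^1$.

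For $s\in[0,1]$ let $\Sigma_s$ be the unforced system (3.1) with $g$ replaced by $sg$ and $f_i$ replaced by

$$f_i^s(v,x)=(1-s)\beta_i(v-x)+sf_i(v,x).$$

Then $f_i^s\in F(\alpha,\beta_i)$ and $(f_i^s)_v\ge(1-s)\beta_i$. There is a constant $L$, depending only on the data, with two properties. The right-hand side of every $\Sigma_s$ is $L$-Lipschitz in $x_t$. The right-hand sides of $\Sigma_s$ and $\Sigma_{s'}$ differ by at most $L|s-s'|\,\|x_t\|_r$. In particular, all solutions satisfy

$$\|x_t\|_r\le e^{Lt}\|x_0\|_r,\qquad|\dot x(t)|\le Le^{Lt}\|x_0\|_r . \tag{A.1}$$

*Step 1: We have $|(I-sKW)^{-1}|\le C$ for all $s\in[0,1]$, all $W\in\mathcal W$ and all diagonal $K$ with entries $k_i\in[0,1]$.*

By compactness it suffices to prove invertibility. Suppose that $\xi=sKW\xi$ with $|\xi|=1$. Then for every $i$,

$$\xi_i^2-s\xi_i(W\xi)_i=-k_i(1-k_i)s^2(W\xi)_i^2\le0 .$$

In (H3) take $W(t)\equiv W$ and $w=\varphi\xi$, where $\varphi$ is a scalar function with $\|\varphi\|=1$ and $\|\dot\varphi\|=\epsilon$. We have

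$$\|S_{\tau_k}\varphi-\varphi\|\le r\epsilon,\qquad \Big\|\frac{d}{dt}P_\mu\varphi\Big\|\le\epsilon,\qquad \|P_\mu\varphi-\varphi\|\le\mu\epsilon .$$

The left side of (3.3) is therefore $\xi_i^2-s\xi_i(W\xi)_i+O(\epsilon)$, uniformly in $i$ and $\mu$. For small $\epsilon$ this contradicts (H3).

*Step 2: There is $T>0$, depending only on the data, such that every exponentially decaying solution of $\Sigma_s$, $s<1$, satisfies*

$$\|x_T\|_r\le\tfrac14\|x_0\|_r . \tag{A.2}$$

We may assume $x_0\neq0$. Write $x^\tau(t)=(x_1(t-\tau_1),\dots,x_n(t-\tau_n))'$ and $X=\sup_{t\ge-r}|x(t)|$. Let $w=\dot x$ on $[r,+\infty)$ and $w=0$ elsewhere. Let $W(t)=Dg(x^\tau(t))$ for $t\ge r$, extended by a constant element of $\mathcal W$, and define $y$ as in (H3).

The function $v=sg(x^\tau)$ is of class $C^1$ on $[r,+\infty)$, and $\dot v$ and $\dot x$ decay exponentially. We have $y=0$ for $t<r$ and $y=\dot v$ for $t\ge2r$. By (A.1), $|y-\dot v|\le C\|x_0\|_r$ on $[r,2r]$, and $|w(r)|\le C\|x_0\|_r$. Apply Proposition 2.2 to each subsystem, with $t_0=r$ and $R=CX$. Since $\|P_\mu w_i\|\le\|w\|$, hypothesis (H3) gives

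$$\kappa\|w\|^2\le C\|x_0\|_r\,(X+\|w\|). \tag{A.3}$$

Next, average the Jacobians of $f_i^s$ and $g$ along segments from the origin. At each time this gives $\dot x=B(sK\bar Wx^\tau-x)$. Here $\bar W\in\mathcal W$, the matrix $K$ is as in Step 1, and $B$ is diagonal with entries at least $\alpha$. Equivalently,

$$(I-sK\bar W)x=-B^{-1}\dot x+sK\bar W(x^\tau-x).$$

By Step 1, and since $\|x_t\|_r\le|x(t)|+\int_{t-r}^t|\dot x|$, we obtain

$$\|x_t\|_r\le C\Big(|w(t)|+\int_{t-r}^t|w(t')|\,dt'\Big),\qquad t\ge2r .$$

Hence $\int_{2r}^\infty\|x_t\|_r^2\,dt\le C\|w\|^2$. For $t\ge2r$ it follows that $|x(t)|^2\le2\int_t^\infty|x||w|\le C\|w\|^2$. Together with (A.1), this gives $X\le C(\|x_0\|_r+\|w\|)$. Now (A.3) yields $\|w\|\le C\|x_0\|_r$, and therefore

$$\sup_{t\ge0}\|x_t\|_r\le C\|x_0\|_r,\qquad\int_0^\infty\|x_t\|_r^2\,dt\le C\|x_0\|_r^2 .$$

We conclude as in [6]. The first estimate, applied to time shifts of $x$, gives $\|x_T\|_r\le C\|x_t\|_r$ for $0\le t\le T$. The second then gives $T\|x_T\|_r^2\le C\|x_0\|_r^2$. This proves (A.2) for a sufficiently large $T$.

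*Step 3: Continuation in $s$.*

By Gronwall's inequality, solutions of $\Sigma_s$ and $\Sigma_{s'}$ with the same initial condition differ on $[0,T]$ by at most $LTe^{2LT}|s-s'|\,\|x_0\|_r$. Choose an integer $m\ge4LTe^{2LT}$.

All solutions of $\Sigma_0$, which is $\dot x_i=-\beta_ix_i$, decay exponentially. Suppose that this is true of $\Sigma_{k/m}$ for some $k<m$. By (A.2), all solutions of $\Sigma_{(k+1)/m}$ satisfy

$$\|x_T\|_r\le\tfrac12\|x_0\|_r . \tag{A.4}$$

By iteration and (A.1), they also decay exponentially. By induction, (A.4) holds for $\Sigma_1$.

*Step 4: Lipschitz data and inputs.*

Mollify the $f_i$ and $g$, and subtract the values at the origin. The constraints in (H1-2) are convex, so they are preserved. The approximations converge uniformly, and $T$ is the same for all of them. By continuous dependence [7], (A.4) holds for the original unforced system.

By Gronwall's inequality, an input changes the solution on $[0,t]$, $t\le T$, by at most $Te^{LT}\sup_{[0,t]}|u|$. Thus

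$$\|x_{(k+1)T}\|_r\le\tfrac12\|x_{kT}\|_r+Te^{LT}\sup_{[kT,(k+1)T]}|u| .$$

Iterating, and using (A.1) between multiples of $T$, we obtain (3.2). ◁

**Proof of Theorem 4.1:** The implication (i) $\Rightarrow$ (ii) is immediate.

(ii) $\Rightarrow$ (iii): Suppose that $\prod_i\gamma_i\ge\Gamma$, and let $\theta$ be a minimizer in (4.2). The constraint holds with equality, since otherwise a positive angle could be decreased.

All $\theta_i$ are positive. Indeed, if $\theta_i=0$, then $\sum_k\theta_k=\pi$. Transferring a small amount from a positive angle to $\theta_i$ would then preserve the constraint and decrease the product.

Put $\omega=\min_i(\beta_i\tan\theta_i)>0$ and $b_i=\omega/\tan\theta_i\le\beta_i$. Choose $k_i\in(0,1]$ with $\prod_ik_i\gamma_i=\Gamma$. The corresponding linear ring has the characteristic equation

$$\prod_i(1+\lambda/b_i)+\Gamma e^{-\lambda\tau}=0 .$$

Since $\sum_i\theta_i+\omega\tau=\pi$, the number $\lambda=\mathrm j\omega$ is a root. This contradicts (ii).

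(iii) $\Rightarrow$ (i): We verify (H3). Choose $\eta\in(0,1)$ with $\prod_i\gamma_i<(1-\eta)^n\Gamma$. Let $A=\prod_i\max\{1,\gamma_i\}$, and choose $\kappa>0$ so small that

$$\sqrt{\kappa/\eta}\le\frac1{A\sqrt n}-n\sqrt\kappa .$$

Suppose that (3.3) fails for all $i$ and $\mu$, for some $s$ and some $w$. By homogeneity we may take $\|w\|=1$. Here $y_i=s\varepsilon_i\gamma_iS_{\tau_{i-1}}w_{i-1}$.

The case $\mu=0$ gives $\|w_i\|\le\gamma_i\|w_{i-1}\|+\sqrt\kappa$. Going round the ring from the component of least norm, we find

$$n^{-1/2}\le\max_i\|w_i\|\le A\big(\min_i\|w_i\|+n\sqrt\kappa\big).$$

Hence $\kappa\le\eta\|w_i\|^2\le\eta Q_{\beta_i,\mu}(w_i)$ for all $i$ and $\mu$. In particular every $w_i$ is non-zero, and $\tilde y_i=y_i/(1-\eta)$ satisfies

$$\langle\tilde y_i,P_\mu w_i\rangle\ge Q_{\beta_i,\mu}(w_i)\qquad\text{for all }\mu\in[0,1/\beta_i].$$

This forces $s>0$. By Proposition 2.4 we may define $\theta_i\in[0,\pi/2)$ by $\sec\theta_i=\|\tilde y_i\|/\|w_i\|$, and then

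$$\angle(\varepsilon_iS_{\tau_{i-1}}w_{i-1},S_hw_i)\le\theta_i+h\beta_i\tan\theta_i\qquad\text{for all }h\ge0. \tag{A.5}$$

Moreover, $\prod_i\sec\theta_i=s^n(1-\eta)^{-n}\prod_i\gamma_i<\Gamma$.

We now assign the whole delay to one subsystem. Let $h_i=\tau$ for one index that minimizes $\beta_i\tan\theta_i$, and let $h_i=0$ for the others. Put

$$t_i=\sum_{k=1}^i(h_k-\tau_{k-1}),\qquad\psi_0=w_n,\qquad\psi_i=\varepsilon_1\cdots\varepsilon_i\,S_{t_i}w_i .$$

Then $t_n=0$ and $\psi_n=-\psi_0$. Shifts preserve angles, so $\angle(\psi_{i-1},\psi_i)$ equals the left side of (A.5) with $h=h_i$. The triangle inequality gives

$$\pi=\angle(\psi_0,\psi_n)\le\sum_i\theta_i+\tau\min_i(\beta_i\tan\theta_i).$$

Thus $\theta$ is admissible in (4.2), although $\prod_i\sec\theta_i<\Gamma$. This contradiction establishes (H3), and Theorem 3.1 gives (i). ◁

**Proof of Theorem 4.3:** (a) The change of variables $x\mapsto Dx$ preserves (H1) and replaces $W$ by $DWD^{-1}$. We may therefore assume $D=I$.

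Let $\mu,N,p$ be as in (2.5), and note that $N$ is odd and $p$ is even. We claim that

$$\operatorname{Re}\big(\zeta e^{-\mathrm jN(\nu)}\big)<p(\nu)\qquad\text{for all }\zeta\in\mathcal R_{\beta h},\ \nu\in\Re. \tag{A.6}$$

If this fails, then $|\zeta|\ge p(\nu)\ge1$. Also, $\arg\zeta$ lies within $\arccos(p(\nu)/|\zeta|)$ of $N(\nu)$ modulo $2\pi$. Lemma 2.3 then gives $|\arg\zeta|\le\Phi_{\beta h}(|\zeta|)$, which contradicts $\zeta\in\mathcal R_{\beta h}$.

The numerical range is compact. For some $\eta\in(0,1)$ it therefore remains in $\mathcal R_{\beta h}$ after division by $1-\eta$. Let $|\xi|=1$ and $\zeta=\xi^*W\xi$. With $d_i=1$ and $\mu_i=\mu$, the left side of (3.4) equals

$$\frac{p(\nu)-\operatorname{Re}(\zeta e^{-\mathrm jN(\nu)})}{\sqrt{1+\mu^2\nu^2}}\ \ge\ \frac{\eta\,p(\nu)}{\sqrt{1+\mu^2\nu^2}}\ \ge\ \eta ,$$

where we applied (A.6) to $\zeta/(1-\eta)$. Corollary 3.2 completes the proof of (a).

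(b) Let $W\xi=\zeta\xi$ with $\xi\ne0$ and $\zeta\notin\mathcal R_{\beta h}$. Since $\Phi_{\beta h}(1)=0$, there is $\rho\in[1,|\zeta|]$ with $\Phi_{\beta h}(\rho)=|\arg\zeta|$. Put $k=\rho/|\zeta|\le1$ and $\nu=\pm\beta\sqrt{\rho^2-1}$, with the sign of $\arg\zeta$. Then

$$k\zeta=(1+\mathrm j\nu/\beta)e^{\mathrm j\nu h}.$$

For $f_i(v,x)=\beta(kv-x)$, the real and imaginary parts of $e^{\mathrm j\nu t}\xi$ solve the unforced system. They do not both tend to zero.

Finally, let $W$ be normal. Its numerical range is the convex hull of its spectrum, and the inequality $\operatorname{Re}(\zeta e^{-\mathrm jN})\le(1-\eta)p$ used in (a) is preserved by convex combinations. The proof of (a) therefore applies whenever the spectrum lies in $\mathcal R_{\beta h}$. ◁

**Proof of Theorem 4.4:** Let $\Delta$ be the disc. Suppose that $\Delta\subset\mathcal R_{\beta h}$. Choose $\eta\in(0,1)$ with $(1-\eta)^{-1}\Delta\subset\mathcal R_{\beta h}$, and let $\mu=h/(1+\beta h)$. We show that (H3) holds with $\kappa=\eta/n$.

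If it does not, there are $s$, $W(\cdot)$ and $w\neq0$ for which (3.3) fails for every $i$. Summing over $i$ and using (2.2), we find that $\tilde y=y/(1-\eta)$ satisfies $\langle\tilde y,P_\mu w\rangle\ge Q_{\beta,\mu}(w)$. By Proposition 2.4, the number

$$\zeta=\frac{\|\tilde y\|}{\|w\|}\,e^{\mathrm j\angle(\tilde y,S_hw)}$$

lies outside $\mathcal R_{\beta h}$. On the other hand, the law of cosines gives

$$|(1-\eta)\zeta-sc|=\frac{\|y-scS_hw\|}{\|w\|}\le sa .$$

Hence $\zeta\in s(1-\eta)^{-1}\Delta$. This set lies in $\mathcal R_{\beta h}$, which is star-shaped, and we have a contradiction. Theorem 3.1 now gives absolute stability.

Conversely, let $\zeta\in\Delta\setminus\mathcal R_{\beta h}$. Let $W$ be block diagonal, with one $2\times2$ block representing multiplication by $\zeta$ and the remaining block equal to $cI$. Then $W\in\mathcal W$ and $\zeta$ is an eigenvalue of $W$, so Theorem 4.3(b) applies. ◁
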